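# On the Optimality of the Penalized Fischer-Burmeister Function for Linear Complementarity Problems: Level Sets, Error Bounds and a Global Gradient Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Chen and Kanzow expressed the belief that their penalized Fischer-Burmeister function is close to an optimal NCP-function. We prove a precise form of this statement for linear complementarity problems. The comparison is with all *admissible* NCP-functions, a class containing every NCP-function whose merit function is continuously differentiable and has no spurious stationary points on strongly monotone problems. If some admissible function has bounded level sets on a given problem, so does the penalized function. If some admissible function gives a global error bound with any modulus on a given solvable problem, the penalized function gives a Lipschitz one. Its level sets are bounded on all strictly feasible problems with matrix $M$ exactly when $M$ belongs to Eaves' class $E_1$. For every feasible problem with a sufficient matrix, its merit function satisfies a Polyak-Łojasiewicz inequality on the whole space. On these problems the associated semismooth Newton method converges to a solution from every starting point, and steepest descent converges linearly, even if the solution set is unbounded.

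**Key Words:** Linear complementarity problems, NCP-functions, global error bounds, sufficient matrices, Polyak-Łojasiewicz inequality, global convergence.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* LCP$(M,q)$ asks for a vector $x$ with
$$x\ge0,\qquad s:=Mx+q\ge0,\qquad x^Ts=0 .$$
We write $\mathcal S$ for its solution set. An *NCP-function* is a map $\phi:\mathbb R^2\to\mathbb R$ whose zeros are the pairs with $\min\{a,b\}=0$. It generates an operator $\Phi(x)$ with components $\phi(x_i,s_i)$ and a merit function $\Psi=\frac12\|\Phi\|^2$. Starting from the Fischer-Burmeister function $\phi_{FB}(a,b)=a+b-\sqrt{a^2+b^2}$, Chen, Chen and Kanzow [4] introduced
$$\phi_\lambda(a,b)=\lambda\phi_{FB}(a,b)+(1-\lambda)a_+b_+,\qquad \lambda\in(0,1).$$
Its operator and merit function are denoted by $\Phi_\lambda$ and $\Psi_\lambda$.

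Three global properties of such a reformulation matter for algorithms. The first is boundedness of the level sets of $\Psi$. The second is a *global Lipschitz error bound*
$$\operatorname{dist}(x,\mathcal S)\le C\,\|\Phi(x)\|\qquad\forall x\in\mathbb R^n. \tag{E}$$
The third is the *gradient inequality*, or Polyak-Łojasiewicz inequality [12],
$$\|\nabla\Psi(x)\|\ge c\,\|\Phi(x)\|\qquad\forall x\in\mathbb R^n\qquad(c>0), \tag{G}$$
which implies (E).

The situation is well understood for the natural residual $\min\{x,s\}$, and hence for $\phi_{FB}$, which has the same growth [20]. This residual is always a local error bound [17]. It has bounded level sets exactly when $M$ is an $R_0$-matrix [20], and the same class characterizes (E) for all solvable $q$ [15, 13]. Luo and Tseng [13] also characterized (E) for individual problems. The class $R_0$ contains no skew-symmetric matrix, so it excludes linear programming.

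Mangasarian and Ren [15] added a term containing $[x^Ts]_+$. They obtained a global error bound for monotone problems and proposed their residual as a candidate for a best one; see [3] for nonlinear extensions. For $\phi_\lambda$, the paper [4] proves bounded level sets for $R_0$-functions and for strictly feasible monotone problems, and (E) for uniform $P$-functions. Linear convergence of descent methods for merit functions of this kind is known under strong monotonicity, see [16].

In their final section, the authors of [4] voice the belief that $\phi_\lambda$ is close to "optimal". This suggests a question that we have not found in the literature: *is there a problem on which another NCP-function has one of these global properties while $\phi_\lambda$ does not?* We study it for linear problems and for the admissible NCP-functions of Definition 2.2. Our results are the following.

1. For bounded level sets and for error bounds the answer is no, on every single problem. Both properties are characterized by finitely many linear systems (Theorems 3.5 and 3.6).
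2. The class that replaces $R_0$ is Eaves' class $E_1$ [9], which was introduced for the analysis of Lemke's method. It characterizes bounded level sets for all strictly feasible $q$ (Theorem 3.8). Among $P_0$-matrices it also characterizes (G) for all such $q$ (Corollary 4.5).
3. For row sufficient matrices the answer is no for (G) as well (Theorem 4.3). In particular, $\Psi_\lambda$ satisfies (G) for every feasible problem with a sufficient matrix. This covers all solvable linear and convex quadratic programs in their usual complementarity form. For integer data and fixed $\lambda$, the constant $1/c$ is polynomial in $n$ and the largest subdeterminant.

Inequality (G) appears to be new even for monotone problems. It removes the strict feasibility assumption from the convergence theory of [4] in the affine case, with no change to the algorithm. Other Newton-type methods obtain such convergence through added regularization and projection steps, see [19].

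Section 2 collects the tools. Section 3 deals with level sets and error bounds, Section 4 with the gradient inequality, and Section 5 with the algorithm. Section 6 shows that the optimality does not extend to nonlinear problems.

Norms without a subscript are Euclidean. We put $\mu:=1-\lambda$ and $\psi_\lambda:=\frac12\phi_\lambda^2$. A problem is *feasible* if $x\ge0$, $s\ge0$ for some $x$, and *strictly feasible* if $x>0$, $s>0$ for some $x$. The matrix $M$ is *column sufficient* if $u_i(Mu)_i\le0$ for all $i$ forces all these products to vanish. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it is both. Positive semidefinite matrices and $P$-matrices are sufficient. Finally, $M\in E_1$ if for every nonzero solution $u$ of LCP$(M,0)$ there are nonnegative diagonal matrices $D_1,D_2$ with $D_2u\ne0$ and $(D_1M+M^TD_2)u=0$, see [6, 9].

We use four known facts.

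- **(F1)** A feasible problem with a row sufficient matrix is solvable [7].
- **(F2)** Row sufficient matrices belong to $E_1$ ([2], extending [1]).
- **(F3)** If $M$ is sufficient, there is a constant $K$ such that $\sum_i[-u_i(Mu)_i]_+\le K\sum_i[u_i(Mu)_i]_+$ for all $u$ [21].
- **(F4)** The function $\psi_\lambda$ is $C^1$, and $\nabla\Psi_\lambda(x)=V^T\Phi_\lambda(x)$ for all $V$ in the C-subdifferential $\partial_C\Phi_\lambda(x)$. If $M$ is a $P_0$-matrix, all stationary points of $\Psi_\lambda$ are solutions [4, Lemma 3.1, Theorems 3.2 and 3.4].

## 2 Properties of $\phi_\lambda$ and of the Graph of $M$

Since $\phi_\lambda$ is symmetric, it suffices to study it for $a\ge b$.

**Proposition 2.1** *Let $a\ge b$, $\phi=\phi_\lambda(a,b)$ and $(\psi_a,\psi_b)=\nabla\psi_\lambda(a,b)$. Then:*

1. *$\phi$ has the sign of $b$, $|\phi|\ge\lambda|b|/2$, and $|\phi|\ge\mu a_+b_+$.*
2. *$\psi_a$ and $\psi_b$ have the sign of $b$, and $|\psi_a|\le|\psi_b|$.*
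3. *$a\psi_a+b\psi_b\ge\phi^2$ and $b\psi_b\ge\phi^2/2$.*
4. *If $b>0$, then $\phi\le b(1+\mu a)$, $\psi_a\ge\mu b\phi$ and $\psi_b\le(1+\mu a)\phi$. If $b<0$, then $|\psi_b|\le2|\phi|$.*
5. *If $a>0$, then $|\psi_a|\le(b^2/a^2+|b|)\,|\phi|$.*

**Proof.** For $b=0$ we have $\phi=\psi_a=\psi_b=0$, so let $b\ne0$ and $\omega=\|(a,b)\|$. The number $\phi_{FB}(a,b)$ has the sign of $b$, is at most $b$, and has modulus at least $(2-\sqrt2)|b|$ [20]. This gives Result 1 and the first inequality of Result 4.

Next, $(\psi_a,\psi_b)=\phi\cdot(v_a,v_b)$, where
$$(v_a,v_b)=\lambda\Big(1-\frac a\omega,\;1-\frac b\omega\Big)+\begin{cases}\mu(b,a)&\text{if } b>0,\\ (0,0)&\text{if } b<0.\end{cases}$$
Results 2 and 4 can be read off from this formula. Result 3 follows from the identities
$$av_a+bv_b=\phi+\mu a_+b_+,\qquad 2b\Big(1-\frac b\omega\Big)=\phi_{FB}(a,b)\Big(1+\frac{a-b}{\omega}\Big).$$
Result 5 follows from $1-a/\omega=b^2/(\omega(\omega+a))$. $\square$

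We now fix the class of competitors.

**Definition 2.2** *An NCP-function $\phi$ is* admissible *if, for every $b\le0$, the functions $\phi(\cdot,b)$ and $\phi(b,\cdot)$ are bounded on $[0,\infty)$.*

An NCP-function with a smooth merit function can violate this requirement only by creating spurious stationary points on the simplest problems.

**Proposition 2.3** *An NCP-function $\phi$ is admissible in each of the following cases:*

1. *$\phi$ is nondecreasing in both arguments, as are $\min$, $\phi_{FB}$ and $\phi_\lambda$.*
2. *$\psi=\frac12\phi^2$ is $C^1$, and for every LCP$(m,q)$ with $n=1$ and $m>0$ the solution is the only stationary point of the merit function.*

**Proof.** Result 1: For $t\ge0\ge b$ we have $\phi(0,b)\le\phi(t,b)\le\phi(t,0)=0$. The same holds with the arguments interchanged.

Result 2: Let $\min\{a,b\}<0$ and $m>0$. The function $t\mapsto\psi(a+t,b+mt)$ vanishes at exactly one point $t^*$, and $t^*>0$. Its derivative has no zero to the left of $t^*$, and is therefore negative there. Hence $\psi_a(a,b)+m\psi_b(a,b)<0$ for all $m>0$, so both partial derivatives are nonpositive. For $b<0$ and $t\ge0$ we obtain $\psi(t,b)\le\psi(0,b)$ and $\psi(b,t)\le\psi(b,0)$. The case $b=0$ is trivial. $\square$

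It is convenient to work with $z=(x,s)\in\mathbb R^{2n}$. Let
$$\mathcal G=\{(u,Mu)\mid u\in\mathbb R^n\},\qquad \mathcal G^\perp=\{(-M^Ty,y)\mid y\in\mathbb R^n\},\qquad\mathcal A=(0,q)+\mathcal G .$$
The indices $i$ and $n+i$ form a *pair*. The partner of an index $j$ is $\bar j$, and $\bar J=\{\bar j\mid j\in J\}$. We call $z\in\mathcal A$ a solution if its first block is in $\mathcal S$. For a given $x$ we write
$$z=(x,Mx+q),\qquad \rho=\|\Phi_\lambda(x)\|,\qquad r=\|\min\{x,s\}\|_\infty .$$
Every component of $z$ is at least $-r$, and Proposition 2.1 gives
$$r\le2\rho/\lambda,\qquad \mu\,[z_j]_+[z_{\bar j}]_+\le\rho\quad\forall j. \tag{1}$$

A nonzero vector of a subspace is *elementary* if its support is minimal. Let $\kappa\ge1$ be the largest ratio between the moduli of two nonzero entries of an elementary vector of $\mathcal G$ or $\mathcal G^\perp$. This is the circuit imbalance, see [10]. We put $\chi=n\kappa$. The next lemma is a standard device in proximity results for linear programming [10].

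**Lemma 2.4** *Let $W$ be $\mathcal G$ or $\mathcal G^\perp$, and let $w\in W$ and $t\ge0$. There is a vector $g\in W$ such that each $g_j$ lies between $0$ and $w_j$, $g_j=0$ whenever $|w_j|\le t$, and $\|w-g\|_\infty\le\chi t$.*

**Proof.** By Rockafellar [18], $w$ is a sum of at most $\dim W=n$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $w$. Let $g$ be the sum of those summands all of whose nonzero entries exceed $t$ in modulus. Every other summand has maximum norm at most $\kappa t$. $\square$

We call $g$ a *truncation of $w$ at level $t$*. Two further constants are needed.

- Let $\gamma\in(0,1]$ have the following property for all index sets $P$ and $N$: if some $z\in\mathcal A$ satisfies $z_j>-\gamma$ on $P$ and $z_j<\gamma$ on $N$, then some $z\in\mathcal A$ satisfies $z_P\ge0$ and $z_N\le0$.
- Let $R\ge\max\{1,\|q\|_\infty\}$ be such that each nonempty polyhedron $\{z\in\mathcal A\mid z\ge0,\ z_N=0\}$ contains a point with $\|z\|_\infty\le R$.

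Both constants exist, because there are finitely many index sets and an infeasible linear system has a positive minimal violation. We set
$$\theta=\frac{2R}{\lambda\mu\gamma},\qquad\tau=4\chi\theta=\frac{8\chi R}{\lambda\mu\gamma}.$$

**Lemma 2.5** *Let $M$ and $q$ be integral, and let $\Delta\ge1$ bound the moduli of all subdeterminants of $(M,q)$. Then the constants can be chosen so that $\tau\le16n^2\Delta^3/(\lambda\mu)$.*

**Proof.** By Cramer's rule, each elementary vector is a multiple of an integral vector with entries of modulus at most $\Delta$. The vertices of the above polyhedra also have entries at most $\Delta$. Thus $\kappa\le\Delta$, and we may take $R=\Delta$.

Suppose that no $z\in\mathcal A$ satisfies $z_P\ge0$, $z_N\le0$. Farkas' lemma gives $\pi\in\mathcal G^\perp$ with $\pi^T(0,q)<0$ whose positive entries lie in $P$ and whose negative entries lie in $N$. By [18] we may take $\pi$ elementary, and then integral with $\|\pi\|_1\le2n\Delta$. Hence $\pi^Tz\le-1$ on $\mathcal A$, and we may take $\gamma=1/(2n\Delta)$. $\square$

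## 3 Level Sets and Error Bounds

The obstruction to both properties is a half-line along which the penalty is inactive.

**Definition 3.1** *A* ray *is a nonzero $d\in\mathcal G$ with $d\ge0$ and $d_jd_{\bar j}=0$ for all $j$. A ray with support $J$ is* flat *if $z_{\bar J}\le0$ for some $z\in\mathcal A$.*

Rays are the vectors $(u,Mu)$ with $u$ a nonzero solution of LCP$(M,0)$. Flatness depends on $q$.

**Condition 3.2** *For every flat ray, with support $J$, there is a solution $\hat z$ with $\hat z_{\bar J}=0$.*

For such a ray $d$ and such a solution $\hat z$, the points $\hat z+td$, $t\ge0$, are all solutions. So the condition says that every flat ray is the direction of a half-line of solutions.

**Lemma 3.3** *Let $d$ be a ray with support $J$, and let $\tilde z\in\mathcal A$ satisfy $\tilde z_{\bar J}\le0$. Then the merit function of every admissible NCP-function is bounded along $\tilde z+td$ for all large $t$.*

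**Proof.** Pairs that do not meet $J$ are constant. In every other pair, one component tends to $+\infty$ and the other is a nonpositive constant. $\square$

The next lemma shows that $\phi_\lambda$ has no other obstruction.

**Lemma 3.4** *For arbitrary $M$, $q$ and $x$, the following statements hold:*

1. *If $r\le t<\gamma$, there is a solution $z^*$ with $\|z-z^*\|_\infty\le\chi t$ and $z_j^*=0$ whenever $z_j\le t$.*
2. *Let $T=\max\{\theta\rho,R\}$. There is a vector $g$, either zero or a flat ray, with $\|z-g\|_\infty\le3\chi T$ and $g_j=0$ whenever $z_j\le T$.*

**Proof.** Result 1: The set $N=\{j\mid z_j\le t\}$ meets every pair, and $|z_j|\le t$ on $N$. By the choice of $\gamma$, there is $\hat z\in\mathcal A$ with $\hat z\ge0$ and $\hat z_N=0$. Let $g$ be a truncation of $z-\hat z$ at level $t$, and put $z^*=\hat z+g$. Then $z^*_N=0$. For $j\notin N$, the number $z^*_j$ lies between $\hat z_j\ge0$ and $z_j>0$. So $z^*$ is a solution, and $\|z-z^*\|_\infty\le\chi t$.

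Result 2: Let $g$ be a truncation of $w=z-(0,q)$ at level $2T$, and let $J$ be its support. Then $\|z-g\|_\infty\le2\chi T+R\le3\chi T$. By (1) we have $r\le T$, so all entries of $w$ are at least $-r-R\ge-2T$. For $j\in J$ it follows that $w_j>2T$, and hence $g_j>0$ and $z_j>T$. The second inequality in (1) now gives
$$z_{\bar j}\le\frac{\rho}{\mu T}\le\frac1{\mu\theta}<\gamma\le T\qquad\forall j\in J .$$
Therefore $\bar j\notin J$, and $g$ is zero or a ray. In the second case $g$ is flat, by the choice of $\gamma$ with $P=\emptyset$ and $N=\bar J$. $\square$

**Theorem 3.5** *For every LCP$(M,q)$, the following statements are equivalent:*

1. *The merit function of some admissible NCP-function has bounded level sets.*
2. *No ray is flat.*
3. *$\Psi_\lambda$ has bounded level sets.*

**Proof.** Statement 1 implies Statement 2 by Lemma 3.3. Under Statement 2, Lemma 3.4 gives
$$\|z\|_\infty\le3\chi\max\{\theta\rho,R\}\qquad\forall x, \tag{2}$$
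which implies Statement 3. Statement 3 implies Statement 1 because $\phi_\lambda$ is admissible. $\square$

We come to the optimality of the error bound.

**Theorem 3.6** *For every solvable LCP$(M,q)$, the following statements are equivalent:*

1. *For some admissible NCP-function, $\operatorname{dist}(\cdot,\mathcal S)$ is bounded on each level set of the merit function.*
2. *Condition 3.2 holds.*
3. *$\Phi_\lambda$ satisfies (E).*

*In this case, for every $x$ there is a solution $z^*$ with*
$$\|z-z^*\|_\infty\le\tau\rho. \tag{3}$$
*It can be chosen so that, whenever $z_j\le z_{\bar j}$,*
$$z^*_j=0\ \text{ if } r<\gamma,\qquad z_j^*\le R\le\tau\rho\ \text{ if } r\ge\gamma. \tag{4}$$

Statement 1 follows from any bound $\operatorname{dist}(x,\mathcal S)\le f(\Psi(x))$ with a nondecreasing real function $f$, however fast $f$ grows.

**Proof.** Assume Statement 1, and let $d$, $J$ and $\tilde z$ be as in Lemma 3.3. For large $t$ there are solutions $z^t$ at bounded distance from $\tilde z+td$. Eventually $z^t_J>0$, and then $z^t_{\bar J}=0$. This is Statement 2.

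Assume Statement 2. If $r<\gamma$, Result 1 of Lemma 3.4 with $t=r$ gives (3) and (4), because $\chi r\le2\chi\rho/\lambda\le\tau\rho$.

If $r\ge\gamma$, then $\theta\rho\ge R$ by (1), so $T=\theta\rho$ in Result 2 of that lemma. Let $g$ be the vector obtained there and $J$ its support. By Condition 3.2, or by solvability if $g=0$, there is a solution $\hat z$ with $\hat z_{\bar J}=0$. By the choice of $R$ we may assume $\|\hat z\|_\infty\le R$. Then $z^*=\hat z+g$ is a solution, and
$$\|z-z^*\|_\infty\le3\chi T+R\le\tau\rho .$$
If $z_j\le z_{\bar j}$, then $z_j\le r\le T$, so that $g_j=0$ and $z_j^*\le R$. This proves (3), (4) and Statement 3.

Finally, Statement 3 implies Statement 1 because $\phi_\lambda$ is admissible. $\square$

**Corollary 3.7** *Every feasible LCP with a sufficient matrix is solvable and satisfies Condition 3.2, and hence (3).*

**Proof.** By (F1) there is a solution $\hat z$. Let $d$, $J$ and $\tilde z$ be as in Lemma 3.3, and consider $w^t=\tilde z-\hat z+td\in\mathcal G$. For $j\in J$, the component $w^t_{\bar j}=\tilde z_{\bar j}-\hat z_{\bar j}$ is a nonpositive constant. So all products $w^t_jw^t_{\bar j}$ are bounded above as $t\to\infty$. By (F3) they are also bounded below. This forces $\hat z_{\bar J}=\tilde z_{\bar J}\le0$, that is, $\hat z_{\bar J}=0$. $\square$

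For positive semidefinite $M$, this bound is close to that of Mangasarian and Ren [15]. We now identify the matrices for which strict feasibility suffices.

**Theorem 3.8** *For a matrix $M$, the following statements are equivalent:*

1. *$M\in E_1$.*
2. *$\Psi_\lambda$ has bounded level sets whenever LCP$(M,q)$ is strictly feasible.*
3. *$\Phi_\lambda$ satisfies (E) whenever LCP$(M,q)$ is strictly feasible and solvable.*
4. *$\Psi_\lambda$ has bounded level sets for at least one $q$.*

**Proof.** Let $d=(u,Mu)$ be a ray with support $J$. The nonnegative vectors supported in $\bar J$ are the vectors $\pi=(D_1Mu,D_2u)$ with nonnegative diagonal $D_1,D_2$. Such a vector lies in $\mathcal G^\perp$ exactly when $(D_1M+M^TD_2)u=0$, and it is then nonzero exactly when $D_2u\ne0$. Hence $M\in E_1$ if and only if, for every ray,
$$\text{there is }\pi\in\mathcal G^\perp\setminus\{0\}\text{ with }\pi\ge0\text{ and support in }\bar J. \tag{5}$$

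Assume Statement 1, and let $\hat z\in\mathcal A$ be positive. With $\pi$ from (5), we have $\pi^Tz=\pi^T\hat z>0$ for all $z\in\mathcal A$. So no ray is flat, and Theorem 3.5 gives Statement 2.

Under Statement 2, Condition 3.2 is vacuous for strictly feasible problems. Theorem 3.6 then gives Statement 3.

Assume Statement 3. Every solution satisfies one of the $2^n$ square linear systems obtained by setting one component of each pair to zero. A singular system of this kind is solvable only for $q$ in a proper subspace. Choose $q>0$ outside these subspaces. The problem is then strictly feasible, and $\mathcal S$ is finite and contains $0$. Thus (E) gives Statement 4.

Under Statement 4, the system $z\in\mathcal A$, $z_{\bar J}\le0$ is infeasible for every ray. Farkas' lemma yields (5), and hence Statement 1. $\square$

The function $\phi_\lambda$ is bounded on a subset of $\mathbb R^2$ exactly when $a$ and $b$ are bounded below and $a_+b_+$ is bounded above on it. So Condition 3.8 of [4] is equivalent to the boundedness of the level sets of $\Psi_\lambda$, and Theorems 3.5 and 3.8 describe the affine maps that satisfy it.

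**Example 3.9** Consider the data
$$\text{(a) } M=\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\ q=\begin{pmatrix}1\\0\end{pmatrix};\qquad
\text{(b) } M=\begin{pmatrix}0&0&0\\-1&1&1\\-1&1&1\end{pmatrix},\ q=\begin{pmatrix}0\\0\\1\end{pmatrix};\qquad
\text{(c) } M=\begin{pmatrix}0&0\\-1&0\end{pmatrix},\ q=\begin{pmatrix}1\\1\end{pmatrix}.$$

(a) Admissibility cannot be omitted. Here $\mathcal S=\{0\}$, and the ray with $u=(1,1)$ is flat. Yet $|\min\{a,b\}|+|ab|$ has bounded level sets. Indeed, along a divergent sequence in a level set we would have $x_1\to\infty$. This gives $s_1\to0$, $s_2\to-1$ and $x_2\to\infty$, so that $|x_2s_2|\to\infty$.

(b) Row sufficiency is not enough in Corollary 3.7. This matrix is row sufficient, and all solutions have $x_3=0$. The points $x=(t+1,0,t)$ have $s=(0,-1,0)$, so Condition 3.2 fails.

(c) This is a strictly feasible $P_0$-problem with $\mathcal S=\{0\}$. Every NCP-function gives a constant merit function on the feasible half-line $x=(1,t)$, $t\ge0$. In particular, Corollary 3.7 of the preprint [4] does not hold for all levels.

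## 4 The Gradient Inequality for $\Psi_\lambda$

We first record the standard implication from (G) to (E), compare [12].

**Lemma 4.1** *If a $C^1$ merit function satisfies (G), then $\mathcal S\ne\emptyset$ and (E) holds.*

**Proof.** Given $x$, let $y$ minimize $\|\Phi(y)\|+\frac c2\|y-x\|$. If $\Phi(y)\ne0$, the gradient of $\|\Phi\|=\sqrt{2\Psi}$ at $y$ has norm at least $c$, which contradicts minimality. So $y\in\mathcal S$ and $\frac c2\|y-x\|\le\|\Phi(x)\|$. $\square$

For a given $x$, let $\pi=(\pi^x,\pi^s)$ be the gradient of $\sum_i\psi_\lambda(x_i,s_i)$ with respect to $z$, and let $\eta=\|\nabla\Psi_\lambda(x)\|$. Then $\nabla\Psi_\lambda(x)=\pi^x+M^T\pi^s$, so that
$$\pi^Tw\le\sqrt n\,\eta\,\|w\|_\infty\qquad\forall w\in\mathcal G. \tag{6}$$
In each pair, we denote the larger component of $z$ by $a$ and the smaller one by $b$, breaking ties arbitrarily. The corresponding components of $\pi$ are $\psi_a,\psi_b$, and those of $z^*$ are $a^*,b^*$. Sums below run over the $n$ pairs.

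Row sufficiency is used only in the following lemma.

**Lemma 4.2** *If $M$ is row sufficient, then $|\psi_a|\le2\chi\eta$ in every pair.*

**Proof.** The vector $w=(-M^T\pi^s,\pi^s)\in\mathcal G^\perp$ satisfies $\|\pi-w\|_\infty\le\eta$. Let $g$ be a truncation of $w$ at level $\eta$. If $g_j\ne0$, then $|w_j|>\eta$, so $g_j$, $w_j$ and $\pi_j$ have the same sign. Since $\pi_j\pi_{\bar j}\ge0$ by Proposition 2.1, we obtain $g_jg_{\bar j}\ge0$ for all $j$.

As $g\in\mathcal G^\perp$, row sufficiency forces all these products to vanish. So every pair contains an index $j$ with $g_j=0$, and for this index $|\pi_j|\le\chi\eta+\eta\le2\chi\eta$. It remains to recall that $|\psi_a|\le|\psi_b|$. $\square$

**Theorem 4.3** *Let $M$ be row sufficient and LCP$(M,q)$ feasible. Then the three statements of Theorem 3.6 are equivalent to (G) for $\Psi_\lambda$. If they hold, then*
$$\|\nabla\Psi_\lambda(x)\|\ge\frac{1}{4n^2\tau^5}\,\|\Phi_\lambda(x)\|\qquad\forall x\in\mathbb R^n. \tag{7}$$

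**Proof.** The problem is solvable by (F1). In view of Lemma 4.1, it suffices to derive (7) from (3) and (4). Let $\rho>0$, and take $z^*$ from Theorem 3.6. By Result 3 of Proposition 2.1,
$$\frac{\rho^2}2\le\sum b\psi_b=\pi^T(z-z^*)-\sum\psi_a(a-a^*)+\sum\psi_bb^* .$$
Estimating the first two terms on the right by (6), (3) and Lemma 4.2, we obtain
$$\frac{\rho^2}2\le3n\chi\tau\eta\rho+\sum\psi_bb^* . \tag{8}$$

A term of the last sum is positive only if $b>0$ and $b^*>0$. Consider such a pair. By (4) we have $b^*\le R$ and $1\le R\le\tau\rho$. Complementarity gives $a^*=0$, so $a\le\tau\rho$ by (3). Therefore $1+\mu a\le2\tau\rho$. Result 4 of Proposition 2.1 and Lemma 4.2 now yield
$$\phi^2\le b\phi\,(1+\mu a)\le\frac{\psi_a}{\mu}\,(1+\mu a)\le\frac{4\chi\tau\eta\rho}{\mu}.$$
Put $\xi=\eta/\rho$. Since $R^2\chi/\mu\le\tau^2/64$, it follows that
$$\psi_bb^*\le2\tau\rho\,\phi R\le4R\tau\rho^2\sqrt{\chi\tau\xi/\mu}\le\tfrac12\tau^{5/2}\rho^2\sqrt\xi .$$
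Inserting this into (8), we arrive at
$$\tfrac12\le3n\chi\tau\,\xi+\tfrac12n\tau^{5/2}\sqrt\xi .$$
If $\xi<1/(4n^2\tau^5)$, both terms on the right are smaller than $1/4$, because $\tau\ge8\chi\ge8$. This contradiction proves (7). $\square$

If the level sets are bounded, no assumption on the matrix is needed.

**Theorem 4.4** *Suppose that $\Psi_\lambda$ has bounded level sets. Then it satisfies (G) if and only if all its stationary points are solutions.*

**Proof.** Necessity is clear. For sufficiency we bound $\eta/\rho$ from below in three ranges of $\rho>0$.

*Small values.* Put $H=16\sqrt n\chi/\lambda$. By (1), we have $r\le H^{-2}$ and $Hr<\gamma$ for small $\rho$. Take $z^*$ from Result 1 of Lemma 3.4 with $t=Hr$. Then $b^*=0$ in every pair.

A pair with $a\le t$ also has $a^*=0$, and contributes at least $\phi^2$ to $\pi^T(z-z^*)$. In a pair with $a>t$, Result 5 of Proposition 2.1 gives $|\psi_a|\le2H^{-2}|\phi|$, so the contribution is at least $\phi^2/2-2\chi r|\phi|/H$. Summing and using (1), we find
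$$\pi^T(z-z^*)\ge\frac{\rho^2}2-\frac{4\sqrt n\chi}{\lambda H}\rho^2=\frac{\rho^2}4 .$$
By (6), the left-hand side is at most $2\sqrt n\chi H\eta\rho/\lambda$. So $\eta/\rho$ is bounded away from zero.

*Large values.* Let $g$ be a truncation of $z-(0,q)$ at level $R$, and let $B=(\chi+1)R$. Then $\|z-g\|_\infty\le B$, and each nonzero $g_j$ has the sign of $z_j$. We estimate the contributions to $\pi^Tg$ by Proposition 2.1.

- A pair with $b\le0$ contributes at least $\phi^2-4B|\phi|$.
- A pair with $b>0$ and $a\ge2B+1/\mu$ contributes at least $\mu b\phi(a-B)\ge\frac12b\phi(1+\mu a)\ge\phi^2/2$.
- Any other pair makes a nonnegative contribution, and its value $\phi$ is bounded independently of $x$.

Hence $\pi^Tg\ge\rho^2/2-O(\rho)$ as $\rho\to\infty$. By Theorem 3.5 and (2), $\|g\|_\infty=O(\rho)$. So (6) again bounds $\eta/\rho$ away from zero.

*Intermediate values.* A set $\{x\mid\rho_1\le\rho\le\rho_2\}$ with $\rho_1>0$ is compact, and $\eta/\rho$ is continuous and positive on it. $\square$

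**Corollary 4.5** *The following statements hold:*

1. *Inequality (7) holds if $M$ is sufficient and LCP$(M,q)$ is feasible.*
2. *Inequality (7) holds if $M$ is row sufficient and LCP$(M,q)$ is strictly feasible.*
3. *Let $M$ be a $P_0$-matrix. Then $\Psi_\lambda$ satisfies (G) for all strictly feasible problems LCP$(M,q)$ if and only if $M\in E_1$.*

**Proof.** Result 1 follows from Corollary 3.7 and Theorem 4.3. Result 2 follows from (F1), (F2) and Theorems 3.8 and 4.3. In Result 3, sufficiency follows from (F4) and Theorems 3.8 and 4.4, and necessity from Lemma 4.1 and Theorem 3.8. $\square$

The penalty is essential here. If $M$ is not an $R_0$-matrix, the Fischer-Burmeister merit function is bounded along a half-line. By Lemma 4.1, it then violates (G) for every $q$ with a bounded solution set.

## 5 Semismooth Newton Method

We recall the method of De Luca, Facchinei and Kanzow [8] in the form of [4, Algorithm 4.1], with termination tolerance zero.

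**Algorithm 5.1**

*(S.0) Fix $\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $p>2$, $\delta>0$ and $x^0\in\mathbb R^n$. Put $k=0$.*

*(S.1) Stop if $\nabla\Psi_\lambda(x^k)=0$.*

*(S.2) Pick $V_k\in\partial_C\Phi_\lambda(x^k)$ and try to solve $V_kd=-\Phi_\lambda(x^k)$. If a solution with $\nabla\Psi_\lambda(x^k)^Td\le-\delta\|d\|^p$ is found, take it as $d^k$. Otherwise take $d^k=-\nabla\Psi_\lambda(x^k)$.*

*(S.3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $\Psi_\lambda(x^k+td^k)\le\Psi_\lambda(x^k)+\sigma t\nabla\Psi_\lambda(x^k)^Td^k$. Put $x^{k+1}=x^k+t_kd^k$, increase $k$, and return to (S.1).*

By *steepest descent* we mean the variant that always takes $d^k=-\nabla\Psi_\lambda(x^k)$.

**Theorem 5.2** *Suppose that $\Psi_\lambda$ satisfies (G), as it does for every feasible LCP with a sufficient matrix. Then the following results hold:*

1. *For every $x^0$, Algorithm 5.1 either stops at a solution, or the whole sequence $\{x^k\}$ converges to a solution and $\|\Phi_\lambda(x^k)\|=O(k^{-p/(2p-4)})$.*
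2. *For every $x^0$, steepest descent stops at a solution or converges R-linearly to one.*
3. *Assume the hypotheses of Result 1 or 2 of Corollary 4.5, and let the data be integral with $\Delta$ as in Lemma 2.5. Fix $\lambda,\beta,\sigma$, and let $\varepsilon\in(0,1)$. Then steepest descent from $x^0=0$ reaches $\|\Phi_\lambda(x^k)\|\le\varepsilon$ within $(2n\Delta)^{O(1)}\log(2/\varepsilon)$ iterations.*

**Proof.** By (G), the methods can stop only at a solution. Assume that they do not stop, and write $\rho_k$ and $\eta_k$ for the values of $\rho$ and $\eta$ at $x^k$.

Result 1: In a gradient step,
$$2\sigma t_k\eta_k^2\le\rho_k^2-\rho_{k+1}^2\le2\rho_k(\rho_k-\rho_{k+1}),$$
so (G) gives
$$\|x^{k+1}-x^k\|\le(\rho_k-\rho_{k+1})/(\sigma c). \tag{9}$$
In a Newton step, $\nabla\Psi_\lambda(x^k)^Td^k=-\rho_k^2$ by (F4). Hence $\|d^k\|\le(\rho_k^2/\delta)^{1/p}$ and $\rho_{k+1}^2\le(1-2\sigma t_k)\rho_k^2$. Using $(1-y)^{1/p}\le1-y/p$, we obtain
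$$\|x^{k+1}-x^k\|\le\frac{p}{2\sigma\delta^{1/p}}\big(\rho_k^{2/p}-\rho_{k+1}^{2/p}\big).$$
Since $\{\rho_k\}$ decreases, both bounds are summable. So $\{x^k\}$ converges, and $\{d^k\}$ is bounded.

Off the coordinate axes, $\nabla^2\psi_\lambda=\nabla\phi_\lambda\nabla\phi_\lambda^T+\phi_\lambda\nabla^2\phi_\lambda$. With $\omega=\|(a,b)\|$, we have $\|\nabla\phi_\lambda\|=O(1+\omega)$, $|\phi_\lambda|=O(\omega+\omega^2)$ and $\|\nabla^2\phi_\lambda\|\le1+1/\omega$. Thus $\|\nabla^2\psi_\lambda\|=O(1+\omega^2)$ off the axes. As $\psi_\lambda$ is $C^1$, the gradient $\nabla\Psi_\lambda$ has a Lipschitz constant $L$ on a ball containing all points $x^k$ and $x^k+d^k$. Moreover, $L$ is polynomially bounded in $\|M\|$, $\|q\|$ and the radius of a ball about the origin that contains these points.

The usual estimate for the Armijo rule gives
$$t_k\ge\min\Big\{1,\ \frac{\beta\,|\nabla\Psi_\lambda(x^k)^Td^k|}{L\|d^k\|^2}\Big\}.$$
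In a gradient step, therefore,
$$\rho_{k+1}^2\le\big(1-2\sigma c^2\min\{1,\beta/L\}\big)\rho_k^2. \tag{10}$$
In a Newton step, $t_k\ge\min\{1,\beta\delta^{2/p}\rho_k^{2\nu}/L\}$ with $\nu=1-2/p$.

Since $\rho_k\le\rho_0$, there is $C>0$ such that $\rho_{k+1}^2\le(1-C\rho_k^{2\nu})\rho_k^2$ in both cases. This implies $\rho_{k+1}^{-2\nu}\ge\rho_k^{-2\nu}+\nu C$, which is the stated rate. In particular, the limit is a solution.

Result 2: By (10), $\{\rho_k\}$ decreases geometrically. By (9), the distance from $x^k$ to the limit is at most $\rho_k/(\sigma c)$.

Result 3: By (7) and Lemma 2.5, $1/c=(2n\Delta)^{O(1)}$. Also $\rho_0\le2\sqrt n\Delta$, and (9) gives $\|x^k\|\le\rho_0/(\sigma c)$. Hence $\|d^k\|$ and $L$ are bounded by $(2n\Delta)^{O(1)}$, and the claim follows from (10). $\square$

For the value $p=2.1$ used in [4], the rate in Result 1 is $O(k^{-10.5})$. It requires no regularity of the solutions. Result 3 uses only products with $M$ and $M^T$, and is in the spirit of the first-order method of Cole et al. [5] for linear programming. We do not claim that it improves on the iteration bounds of interior-point methods for sufficient matrices, for which see [11, 14].

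## 6 Final Remarks and Extensions

For linear complementarity problems, no admissible NCP-function has bounded level sets or a global error bound on a problem where $\phi_\lambda$ has not. For row sufficient matrices, the same is true of the gradient inequality. The linear growth of the penalty in each variable is unavoidable. For $n=1$, $M=0$ and $q=b>0$, property (E) requires $|\phi(a,b)|\ge a/C$ for all $a\ge0$, which no globally Lipschitz NCP-function satisfies.

For nonlinear problems, no continuous NCP-function is optimal in this sense. Given such a function $\phi$, choose a smooth $F:\mathbb R\to(0,\infty)$ with $|\phi(k,F(k))|\le1$ for all positive integers $k$. The complementarity problem for $F$ has the unique solution $0$, and the merit function of $\phi$ has an unbounded level set. Now put
$$h(a)=a\max_{0\le t\le a}\frac1{F(t)},\qquad\tilde\phi(a,b)=\phi_{FB}(a,b)+h(a_+)\,b_+ .$$
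Then $\tilde\phi$ is a nondecreasing, hence admissible, NCP-function, and $|\tilde\phi(x,F(x))|\ge|x|$ for all $x$.

We have not tried to optimize the constants in (3) and (7), and Theorem 5.2 concerns the monotone line search only. We leave open a characterization of (G) for problems with an unbounded solution set whose matrix is not row sufficient. We also leave open the extension to the box constrained problems discussed at the end of [4].
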